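# Reinforcement Learning via Gossip on a Changing Network

Claude

*Autonomous unpublished manuscript*

**Abstract:** In the gossip version of TD(0) due to Mathkar and Borkar, each agent has its own features and bootstraps from the estimate of a randomly polled neighbor. We ask what happens when the polling probabilities change with time. A family of irreducible polling matrices can be switched freely at every discount factor if and only if its members have the same stationary distribution. With no restriction on the matrices, the critical discount factor for $n$ agents is asymptotic to $\sqrt{2/\log n}$. Both results extend to the average cost problem.

## 1 Introduction

Mathkar and Borkar (2013) proposed a distributed form of TD(0) in which agents exchange value estimates instead of weights, so that they need not share their features. They proved convergence for a fixed doubly stochastic polling matrix. Since links fail and agents move, it is natural to ask whether the matrix must stay fixed. One might expect not. All agents sample on-policy, and with lookup tables a sup-norm contraction argument (cf. Tsitsiklis 1994) works no matter who polls whom.

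Later work on distributed TD learning covers changing networks (Stanković and Stanković 2016; Doan et al 2019) and directed ones (Yang et al 2026). The closest to our question is Lin et al (2021), who prove convergence for time-varying stochastic matrices under uniform connectivity and convergence of the absolute probability sequence. These schemes all average the weights attached to common features, so their analysis does not apply here. For plain averaging, Olshevsky and Tsitsiklis (2008) showed that switching can rule out quadratic Liapunov functions, although convergence survives.

For gossip TD(0), we show that switching can cause divergence, and that any two irreducible polling matrices with different stationary distributions suffice. Our main result concerns the discount factor $\alpha_n$ below which $n$ agents are safe under every schedule:

$$\alpha_n=(1+o(1))\sqrt{2/\log n}.$$

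The Liapunov function of Mathkar and Borkar reaches only order $n^{-1/2}$. Our stability proof uses a weighted inequality related to that of Stein (1970) for conditional expectations. The matching examples exploit the failure of maximal regularity in the sup-norm, a phenomenon that goes back to Baillon (1980).

Section 2 treats discounted cost and Section 3 average cost. Section 4 gives an error bound, a small example and some comments.

## 2 Discounted cost

Let $\{X_t\}$ be a Markov chain on a finite set $S$ with transition matrix $P=[[p(x,y)]]$ and running cost $c(x,y)$. Put $\bar c(x):=\sum_yp(x,y)c(x,y)$. For $\alpha\in(0,1)$, the discounted cost $J^*$ solves $J^*=\bar c+\alpha PJ^*$. Agent $i\in\{1,\dots,n\}$ has a feature matrix $\Phi^i$ with rows $\phi^i(x)^T$. At step $t$ it polls an agent $j=Y^i_{t+1}$ and sets

$$r^i_{t+1}=r^i_t+\gamma_t\phi^i(X_t)\left[c(X_t,X_{t+1})+\alpha\phi^{j}(X_{t+1})^Tr^{j}_t-\phi^i(X_t)^Tr^i_t\right].\tag{1}$$

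The step-sizes $\gamma_t>0$ are fixed throughout, with $\sum\gamma_t=\infty$ and $\sum\gamma_t^2<\infty$. We assume:

* **(A1)** Each $\Phi^i$ has full column rank.
* **(A2)** $P$ is irreducible and aperiodic.
* **(A3)** The polls are independent of each other and of the chain, and $\Pr(Y^i_{t+1}=j)=q_t(i,j)$. The *schedule* $Q_t=[[q_t(i,j)]]$ is a deterministic sequence of stochastic matrices.

Let $\eta$ be the stationary distribution of $P$ and $D:=\mathrm{diag}(\eta)$. Functions on $S$ carry the inner product $f^TDg$ and its norm $\|\cdot\|$, in which $P$ is nonexpansive (Tsitsiklis and Van Roy 1997). Let $\Pi_i$ be the orthogonal projection onto the range $\mathcal H_i$ of $\Phi^i$. The operator $K_i:=\Phi^i\Phi^{iT}D$ is self-adjoint, positive definite on $\mathcal H_i$, and zero on $\mathcal H_i^\perp$.

Put $s_t:=\sum_{l<t}\gamma_l$ and $Q(s):=Q_t$ on $[s_t,s_{t+1})$. In terms of $V_i=\Phi^ir^i\in\mathcal H_i$, the o.d.e. associated with (1) is

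$$\dot V_i=K_i\Big(\bar c+\alpha P\sum_jQ_{ij}(s)V_j-V_i\Big).\tag{2}$$

We write $|V|$ for the Euclidean norm of the concatenated weights, and $C$ for constants that may change from line to line.

The equilibrium of (2) depends on $Q$, so convergence to a point is too much to ask. Call the scheme **stable** if, almost surely and from every initial condition, the iterates are bounded and $\Phi^ir^i_t-V_i(s_t)\to0$ for every $i$ and every solution of (2). If $J^*$ lies in every $\mathcal H_i$, this implies that all agents converge to $J^*$. Say that the scheme **diverges** if, with $c=0$, we have $|r_t|\to\infty$ a.s. for Lebesgue-almost every $r_0$.

The first lemma adapts the standard o.d.e. method (Borkar 2008).

**Lemma 1:** (a) Suppose that for $c=0$ there is a $T$ such that all solutions of (2) satisfy $|V(s')|\le\frac12|V(s)|$ whenever $s'\ge s+T$. Then the scheme is stable for every $c$.

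(b) Suppose that, for $c=0$ and some piecewise continuous periodic $Q(\cdot)$, the period map of (2) has spectral radius greater than $1$. Then for small $\varepsilon>0$, the scheme with features $\varepsilon\Phi^i$ and schedule $Q_t=Q(\varepsilon^2s_t)$ diverges.

**Proof:** Write (1) as $r_{t+1}=r_t+\gamma_t(A_tr_t+b_t)$ and (2) as $\dot r=A(Q(s))r+b$. Let $\xi_t:=(A_t-A(Q_t),\,b_t-b)$ and $\mathcal F_t:=\sigma(X_l,Y_l,\ l\le t)$. The $\xi_t$ are bounded, and (A2)–(A3) give $|E[\xi_l|\mathcal F_t]|\le C\rho^{l-t}$ for $l\ge t$, with $\rho<1$. Hence

$$h_t:=\sum_{l\ge t}\gamma_lE[\xi_l|\mathcal F_t]$$

is bounded by a deterministic square-summable sequence. Since $\gamma_t\xi_t+h_{t+1}-h_t$ is a martingale difference, $\sum\gamma_t\xi_t$ converges a.s.

Consider a window of bounded o.d.e. time starting at step $t$. On it, the iterates have size and total variation $O(1+|r_t|)$. Summation by parts shows that the accumulated noise is $o(1)(1+|r_t|)$. By Gronwall's inequality, the affine maps that (1) and (2) induce over the window differ by $o(1)$ as $t\to\infty$.

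In case (a), solutions of (2) are bounded. At the ends of successive windows of length slightly above $T$, the distance from the iterates to a given solution satisfies $\Delta_{k+1}\le(\frac12+o(1))\Delta_k+o(1)$. This proves (a).

In case (b), scaling the features only rescales time in (2), and for small $\varepsilon$ every $I+\gamma_tA_t$ is invertible. Let $R_k$ be the product of these matrices over the first $k$ periods. Then $R_{k+1}R_k^{-1}$ tends a.s. to the period map.

Choose $\rho_0>1$ below its spectral radius and different from the moduli of its eigenvalues. Split vectors as $y^++y^-$ according to the eigenvalues outside and inside the circle of radius $\rho_0$. In adapted norms and for large $k$, the map $R_{k+1}R_k^{-1}$ preserves the cone $|y^-|\le|y^+|$ and expands $|y^+|$ there by at least $\rho_0$. As $R_k$ is invertible, its norm $|R_k|$ grows exponentially.

The set $\{r_0:|R_kr_0|<k^{-2}|R_k|\}$ lies in a slab of width $2k^{-2}$. The Borel–Cantelli lemma on bounded sets and Fubini's theorem give $|R_kr_0|\to\infty$ a.s. for almost every $r_0$. Growth within one period is bounded, so $|r_t|\to\infty$. $\Box$

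**Theorem 1:** Let $\mathcal Q$ be a set of irreducible stochastic matrices. The scheme is stable for every $\alpha<1$, chain, cost, choice of features and schedule in $\mathcal Q$ if and only if all members of $\mathcal Q$ have the same stationary distribution.

**Proof:** Sufficiency is the argument of Mathkar and Borkar with weights inserted. If $\nu$ is a common stationary distribution and $c=0$, then

$$\frac12\frac d{ds}\sum_i\nu_i|r^i|^2\le\alpha\sum_{i,j}\nu_iQ_{ij}\|V_i\|\|V_j\|-\sum_i\nu_i\|V_i\|^2\le-(1-\alpha)\sum_i\nu_i\|V_i\|^2,$$

and Lemma 1(a) applies.

Now let $Q,Q'\in\mathcal Q$ have stationary distributions with $\nu_{i_0}\ne\nu'_{i_0}$. Take any positive $\kappa_{i_0}\neq1$, and $\kappa_i=1$ for $i\ne i_0$. The numbers $\beta:=\sum\nu_i/\kappa_i$ and $\beta':=\sum\nu'_i/\kappa_i$ differ, say $\beta<\beta'$.

Let $S=\mathbb Z_m$ with $p(x,x)=p(x,x+1)=\frac12$. Put $\delta=\pi/m$ and $\alpha=1-\delta^2$. Give agent $i$ the features $f_1$ and $\sqrt{\kappa_i}f_2$, where $f_1(x)=\sqrt2\cos2\delta x$ and $f_2(x)=\sqrt2\sin2\delta x$. In the orthonormal basis $f_1,f_2$,

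$$K_i=\begin{pmatrix}1&0\\0&\kappa_i\end{pmatrix},\qquad\alpha P=I+\delta\Omega+O(\delta^2),\qquad\Omega:=\begin{pmatrix}0&1\\-1&0\end{pmatrix}.$$

Under $Q$, the matrix of (2) is therefore $G_0+\delta G_1+O(\delta^2)$, where $(G_1V)_i=K_i\Omega\sum_jQ_{ij}V_j$. The matrix $G_0$ acts as $Q-I$ on the agents' first coordinates and as $\mathrm{diag}(\kappa)(Q-I)$ on their second coordinates. Both are irreducible Markov generators. So as $s\to\infty$, $e^{sG_0}$ tends to the projection $\mathcal P$ that gives every agent the vector

$$\Big(\sum_i\nu_iV_{i1},\ \ \beta^{-1}\sum_i\nu_i\kappa_i^{-1}V_{i2}\Big).$$

Dominated convergence in the Dyson series gives the classical averaging formula (cf. Kurtz 1973)

$$\exp\big(\tau(G_0/\delta+G_1+O(\delta))\big)\to\exp(\tau\mathcal PG_1)\,\mathcal P\qquad(\delta\to0,\ \tau>0).\tag{3}$$

When all agents hold the same vector $v$, the flow of $\mathcal PG_1$ is $\dot v_1=v_2$, $\dot v_2=-v_1/\beta$. We have reached the textbook situation of two rotations along different ellipses (Liberzon 2003). Use $Q$ for time $\pi\sqrt\beta/(2\delta)$ and then $Q'$ for time $\pi\sqrt{\beta'}/(2\delta)$. In the limit,

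$$(1,0)\mapsto(0,-\beta^{-1/2})\mapsto-\sqrt{\beta'/\beta}\,(1,0).$$

For large $m$ the period map thus has spectral radius greater than $1$, and Lemma 1(b) applies. $\Box$

**Remark:** Suppose that $n\ge3$ agents poll uniformly among their neighbors in a connected undirected graph. Removing a link changes the stationary distribution. So one intermittent link can cause divergence, even if the graph always stays connected.

We now allow all stochastic matrices. If every agent polls agent 1, then $\sum|r^i|^2$ can increase as soon as $\alpha>2/(1+\sqrt n)$, so a different method is needed. For bounded, compactly supported $f\ge0$ on $\mathbb R$, define

$$M^+f(s):=\sup_{h>0}\frac1h\int_s^{s+h}f,\qquad M^-f(s):=\sup_{h>0}\frac1h\int_{s-h}^sf.$$

We use two classical facts (Riesz 1932). First, $\|M^\pm f\|_p\le p'\|f\|_p$ for $1<p<\infty$, where $p':=p/(p-1)$. Second, on each component $(a,b)$ of the open set $\{M^+f>\lambda\}$, we have $\int_s^b(f-\lambda)\ge0$ for all $s\in[a,b]$.

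With $M^+w$ in place of $\frac12(M^+w+w)$, the next lemma would follow from Jensen's inequality, as in Stein's argument. The factor $\frac12$ is what gives the sharp constant.

**Lemma 2:** Let $K$ be self-adjoint and positive definite on a Euclidean space. Let $u$ be bounded and measurable, and let $\dot x=K(u-x)$ with $x(0)=0$. For every bounded $w\ge0$ supported in $[0,T]$,

$$\int_0^T\|x\|^2w\le\frac12\int_0^T\|u\|^2(M^+w+w).$$

**Proof:** By diagonalizing, assume that $K=k$ is a scalar. Since $M^+$ is continuous on $L^2$, assume also that $w$ is a step function, positive on $[0,T]$. For $a\ge0$ and $z\ge\zeta>0$, define

$$F_{\zeta,a}(z):=\zeta+\frac{z-\zeta}{1+ka(z-\zeta)}.$$

Then $F_{\zeta,a}\ge\zeta$, $F_{\zeta,0}$ is the identity, and $F_{\zeta,a}\circ F_{\zeta,b}=F_{\zeta,a+b}$.

For $s<T$, the least concave majorant of $\tau\mapsto\int_s^\tau w$ on $[s,T]$ is piecewise linear. From left to right, let its pieces have rises $a_1,\dots,a_l$ and reciprocal slopes $\zeta_1<\dots<\zeta_l$. Note that $\zeta_1=1/M^+w(s)$ and $\zeta_l\le z_0:=1/\min_{[0,T]}w$. Put

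$$Z(s):=F_{\zeta_1,a_1}\circ\dots\circ F_{\zeta_l,a_l}(z_0),\qquad Z(T):=z_0.$$

As $s$ decreases, the list of pieces changes finitely often. At each change, either a new first piece appears with zero rise, or the first two pieces merge with equal slopes. The identities above show that $Z$ is continuous at these times.

Between changes, only $\zeta:=\zeta_1$ and $a:=a_1$ vary, and $Z=F_{\zeta,a}(z)$ with $z$ constant. Writing a prime for $-d/ds$, we have $a'=w$ and $\zeta'=(1-w\zeta)/a$. Put

$$y:=Z-\zeta\ge0,\qquad\theta:=\frac1{1+ka(z-\zeta)}=1-kay.$$

Then $\partial Z/\partial\zeta=1-\theta^2$ and $\partial Z/\partial a=-ky^2$. Since $\theta\le1$ and $w\zeta\le1$,

$$\begin{aligned}Z'/k&=y(1+\theta)(1-w\zeta)-wy^2\\&\le2y(1-w\zeta)-wy^2=(2Z-wZ^2)-(2\zeta-w\zeta^2).\end{aligned}$$

Consequently,

$$\begin{aligned}\frac d{ds}\frac{x^2}{kZ}&=\frac{2x(u-x)}Z+\frac{x^2Z'}{kZ^2}\\&\le-wx^2+\frac{2xu}Z-(2\zeta-w\zeta^2)\frac{x^2}{Z^2}\le-wx^2+\frac{u^2}{\zeta(2-w\zeta)}.\end{aligned}$$

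Because $(2-w\zeta)(1+w\zeta)\ge2$, the last term is at most $\frac12u^2(M^+w+w)$. Integrate over $[0,T]$ and use $x(0)=0$. $\Box$

**Lemma 3:** Let $g\ge0$ be bounded and supported in $[0,T]$. Let $p>1$ and $w:=g^{p-1}$. For a measurable partition $E_1,\dots,E_n$ of $[0,T]$, put $w_i:=w1_{E_i}$. Then

$$\sum_i\int g\,M^+w_i\le(p+pp'+p'\log n)\int g^p.$$

**Proof:** We need the one-sided form of an inequality of Fefferman and Stein (1971; see also Sawyer 1986), with constant one:

$$\lambda\int_{\{M^+f>\lambda\}}v\le\int_{\{M^+f>\lambda\}}f\,M^-v\qquad(f,v\ge0).\tag{4}$$

To verify it, take a component $(a,b)$ of $\{M^+f>\lambda\}$. Let $\check v$ be the derivative of the greatest convex minorant of $s\mapsto\int_a^sv$ on $[a,b]$. It is nonnegative and nondecreasing, so Riesz's second fact gives

$$\int_a^bf\check v\ge\lambda\int_a^b\check v=\lambda\int_a^bv.$$

At almost every point of contact with the minorant, $\check v=v$. Elsewhere $\check v$ is at most the average of $v$ since the last point of contact. Thus $\check v\le M^-v$ a.e., which proves (4).

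Next,

$$\sum_i\int g\,M^+w_i\le\int g^p+\sum_i\int g\,(M^+w_i-w/n)_+=\int g^p+\sum_i\int_0^\infty d\lambda\int_{\{M^+w_i>\lambda\}}g1_{\{w<n\lambda\}}.$$

Apply (4) with $f=w_i$ and $v=g1_{\{w<n\lambda\}}\le(n\lambda)^{1/(p-1)}$. Since $M^+w_i\le M^+w$, the last sum is at most

$$\int w\int_0^{M^+w}\min\big\{(n\lambda)^{1/(p-1)},\,M^-g\big\}\frac{d\lambda}\lambda.$$

Split the inner integral at $\lambda=w/n$ and use $w\log(M^+w/w)\le M^+w$. This gives the bound

$$(p-1)\int g^p+\log n\int w\,M^-g+\int M^+w\,M^-g.$$

Finally, $\|M^-g\|_p\le p'\|g\|_p$, $\|M^+w\|_{p'}\le p\|w\|_{p'}$ and $\|g\|_p\|w\|_{p'}=\int g^p$. Hölder's inequality completes the proof. $\Box$

**Theorem 2:** Let $\Lambda_n:=\log n+\sqrt{8(1+\log n)}+4$. If $\alpha^2\Lambda_n<2$, then the scheme with $n$ agents is stable for every chain, cost, choice of features and schedule.

**Proof:** Take $p=1+\sqrt{(1+\log n)/2}$, so that $1+p+pp'+p'\log n=\Lambda_n$. For a solution of (2) on $[0,T]$, let

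$$g(s):=\max_i\|V_i(s)-J^*\|^2,\qquad e_*:=\max_i\|J^*-\Pi_iJ^*\|,\qquad x_i:=V_i-\Pi_iJ^*.$$

Let $E_i$ be the set of times at which $i$ is the smallest maximizing index, and define $w,w_i$ as in Lemma 3. By Pythagoras, $g\le e_*^2+\|x_i\|^2$ on $E_i$. Moreover, $\dot x_i=K_i(u_i-x_i)$, where

$$u_i:=\alpha\Pi_iP\sum_jQ_{ij}(s)(V_j-J^*),\qquad\|u_i\|^2\le\alpha^2g.$$

Write $x_i=e^{-sK_i}x_i(0)+\tilde x_i$. Lemmas 2 and 3 give

$$\sum_i\int\|\tilde x_i\|^2w_i\le\frac{\alpha^2}2\sum_i\int g\,(M^+w_i+w_i)\le\frac{\alpha^2\Lambda_n}2\int g^p.$$

In the identity $\int g^p=\sum_i\int gw_i$, use

$$g\le e_*^2+(1+\epsilon)\|\tilde x_i\|^2+(1+1/\epsilon)\|e^{-sK_i}x_i(0)\|^2\quad\text{on }E_i.$$

Bound the first and third terms by Hölder's inequality and divide by $\|w\|_{p'}$. We obtain

$$\Big(1-(1+\epsilon)\frac{\alpha^2\Lambda_n}2\Big)\Big(\int_0^Tg^p\Big)^{1/p}\le e_*^2T^{1/p}+C_\epsilon\max_i\|x_i(0)\|^2,\tag{5}$$

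where $C_\epsilon$ depends on neither $T$ nor the schedule. For small $\epsilon$ the first factor is positive.

Now let $c=0$, so that $e_*=0$. Applying (5) from an arbitrary starting time gives

$$W(s):=\int_s^\infty|V|^{2p}\le C|V(s)|^{2p}.$$

We finish as in Datko (1972). The last inequality says $\dot W\le-W/C$. Since (2) has bounded coefficients, also $|V(s)|^{2p}\le CW(s)$. Hence $V$ decays at a uniform exponential rate, and Lemma 1(a) applies. $\Box$

To show that Theorem 2 is sharp, we use the fact that an agent with ill-conditioned features can briefly produce an output much larger than any of its inputs. With enough agents, some agent is doing so at every moment, and the others can poll it. The next lemma closes this loop.

**Lemma 4:** Let $K_1,\dots,K_n$ be symmetric positive definite $d\times d$ matrices. Let $u_i:\mathbb R\to\mathbb R^d$ be continuous with period $1$, and put

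$$x_i(s):=\int_0^\infty K_ie^{-\tau(K_i+I)}u_i(s-\tau)\,d\tau.\tag{6}$$

Suppose that, for some $a\in(0,1)$, we have $u_i(s)\in a\,\mathrm{conv}\{x_1(s),\dots,x_n(s)\}$ for all $i$ and $s$. Then for every $\alpha\in(a,1)$ there is a diverging instance with $n$ agents.

**Proof:** Take $d+1$ states, uniform $\eta$, and $P=\frac a\alpha I+(1-\frac a\alpha)\mathbf 1\eta^T$. On functions of mean zero, $\alpha P$ is multiplication by $a$. Let the columns of $\Psi$ be an orthonormal basis of these functions, and set $\Phi^i=\Psi K_i^{1/2}$. For $c=0$, equation (2) in this basis is

$$\dot V_i=K_i\Big(a\sum_jQ_{ij}(s)V_j-V_i\Big).$$

Choose a measurable periodic stochastic matrix $Q(s)$ with $u_i=a\sum_jQ_{ij}x_j$, for instance by taking the rows of least Euclidean norm. Since $\dot x_i+x_i=K_i(u_i-x_i)$, the functions $V_i(s)=e^sx_i(s)$ solve the equation. Provided the $u_i$ are not all zero, as we assume here and as holds below, the period map has the eigenvalue $e$.

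The period map depends continuously on $Q(\cdot)\in L^1[0,1]$. We may therefore make $Q(\cdot)$ smooth and strictly positive while keeping the spectral radius above $1$. Now apply Lemma 1(b). $\Box$

Let $\alpha_n$ be the largest number such that the scheme with $n$ agents is stable for all $\alpha<\alpha_n$, whatever the chain, cost, features and schedule.

**Theorem 3:** There are numbers $a_n=(1+o(1))\sqrt{2/\log n}$ such that every $\alpha\in(a_n,1)$ admits a diverging instance with $n$ agents. Consequently,

$$\lim_{n\to\infty}\alpha_n\sqrt{\log n}=\sqrt2.$$

**Proof:** The second claim follows from the first and Theorem 2. For the first, let $\ell$ be large, $d=\lceil\ell^{3/2}\rceil$ and $L=\lceil\ell^{3/4}\rceil$.

*Step 1: a small set of directions.* For a Haar-random orthonormal basis $(b_k)$ of $\mathbb R^d$ and a unit vector $v$,

$$E\sum_k(b_k^Tv)^8=\frac{105}{(d+2)(d+4)(d+6)}.$$

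The forms $v\mapsto\sum_k(b_k^Tv)^8$ make up a compact subset of a space of dimension at most $d^8$. By Carathéodory's theorem, their mean is a convex combination of at most $d^8+1$ of them. So there is a family of at most $d^8+1$ bases such that every unit vector satisfies $\max_k(b_k^Tv)^2\le4d^{-3/4}$ in one of them.

Consider all subspaces spanned by $L$ vectors from a single basis in this family. Let $\mathcal C$ be the convex hull of their unit balls. It contains a neighborhood of $0$. Let $\mathcal V$ be a union of $1/\ell$-nets of their unit spheres, each of size at most $(3\ell)^L$. Then

$$\mathrm{conv}\,\mathcal V\supseteq(1-1/\ell)\,\mathcal C,\qquad|\mathcal V|\le(d^8+1)(3\ell d)^L=e^{O(\ell^{3/4}\log\ell)}.\tag{7}$$

*Step 2: small inputs for each direction.* Fix $v\in\mathcal V$. Use coordinates in a basis from the family for which

$$h_k:=\ell v_k^2\le h:=4\ell d^{-3/4}=o(1).$$

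The numbers $h_k-\ell/d$ lie in $[-h,h]$ and sum to zero. Order the basis greedily, always taking next a term whose sign is opposite to that of the current partial sum. Then $H_k:=\sum_{i<k}h_i$ satisfies

$$|H_k-(k-1)\ell/d|\le h\qquad(1\le k\le d+1).\tag{8}$$

Put $\rho_k:=e^{-h_k}$ for $k\le d$, and $\rho_{d+1}:=0$. Define $y^1,\dots,y^{d+1}\in\mathbb R^d$ by

$$y^j_k:=(1+\rho_j)e^{-(H_j-H_k)}v_k\ \text{ if }k\le j,\qquad y^j_k:=0\ \text{ otherwise}.$$

A telescoping sum gives

$$\sum_{j=k}^{d+1}\rho_k\cdots\rho_{j-1}(1-\rho_j)\,y^j_k=v_k\sum_{j=k}^{d+1}\rho_k^2\cdots\rho_{j-1}^2(1-\rho_j^2)=v_k.\tag{9}$$

For $i\le\min(j,d)$, comparison with an integral gives

$$\sum_{k\le i}(y^j_k)^2\le\frac4\ell\sum_{k\le i}h_ke^{-2(H_j-H_k)}\le\frac2\ell\,e^{-2(H_j-H_{i+1})}.$$

Cut $y^j$ into blocks of at most $L$ coordinates, ending at the indices $i=\min(j,d)-bL$ for $b=0,1,\dots$. By (8), block $b$ has norm at most $\sqrt{2/\ell}\,e^{3h-bL\ell/d}$. Since $L\ell/d\to\infty$, summing over the blocks yields

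$$y^j\in a_0\,\mathcal C,\qquad a_0:=\sqrt{\frac2\ell}\,\frac{e^{3h}}{1-e^{-L\ell/d}}=(1+o(1))\sqrt{\frac2\ell}.$$

*Step 3: placing the inputs on a torus.* Let $\mathbb T=\mathbb R/\mathbb Z$. For $k\le d$, choose a continuous $\chi_k:\mathbb T\to[0,1]$ with integral $\rho_k$ that equals $1$ on a closed arc of length $\rho_k-1/d$. Let $B\subset\mathbb T^d$ be the product of these arcs. With $\chi_{d+1}:=0$, define

$$U(\theta):=\sum_{j=1}^{d+1}\chi_1(\theta_1)\cdots\chi_{j-1}(\theta_{j-1})\,(1-\chi_j(\theta_j))\,y^j.$$

This is a convex combination of the $y^j$, so $U(\theta)\in a_0\mathcal C$. Let $\bar U_k$ be the average of the coordinate $U_k$ over $\theta_k,\dots,\theta_d$. By (9), $\bar U=v$ on $B$.

We cover the torus by translates of $B$, using the random covering argument of Rogers (1957). The concentric box with sides $\rho_k-2/d$ has volume at least $e^{-\ell}(1-4/d)^d\ge e^{-\ell-5}$. By a union bound, some

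$$N:=\lceil e^{\ell+5}d\log d\rceil+1$$

translates of this box cover the $d^d$ points of the grid of mesh $1/d$. Hence there are $\psi_1,\dots,\psi_N$ such that every $\theta\in\mathbb T^d$ satisfies $\theta+\psi_l\in B$ for some $l$.

*Step 4: the agents.* Let $R$ be a large integer and $\omega=(R^2,R^4,\dots,R^{2d})$. For each $v\in\mathcal V$ and $l\le N$, create an agent with

$$K=\mathrm{diag}(R,R^3,\dots,R^{2d-1}),\qquad u(s)=U(\omega s+\psi_l),$$

where the basis, $U$ and $\psi_l$ are those constructed for $v$. In coordinate $k$, the map (6) multiplies the character of $\mathbb T^d$ with index $z\in\mathbb Z^d$ by

$$\frac{R^{2k-1}}{R^{2k-1}+1+2\pi\mathrm i\,z^T\omega}.$$

As $R\to\infty$, this tends to $1$ if $z_k=\dots=z_d=0$, and to $0$ otherwise. The map is a sup-norm contraction in each coordinate, and trigonometric polynomials are dense. Therefore $x(s)-\bar U(\omega s+\psi_l)\to0$ uniformly in $s$.

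By Step 3, for large $R$ every $v\in\mathcal V$ is at all times as close as we wish to the output of some agent. Comparing support functions and using (7), we get

$$\mathrm{conv}\{x_i(s)\}\supseteq(1-2/\ell)\,\mathcal C\quad\text{for all }s.$$

All inputs lie in $a_0\mathcal C$, and they are not all zero. So Lemma 4 applies with $a=a_0/(1-2/\ell)$.

The number of agents is $N|\mathcal V|=e^{\ell+O(\ell^{3/4}\log\ell)}$. Given a large $n$, take $\ell=\log n-(\log n)^{4/5}$ and duplicate agents until there are exactly $n$. $\Box$

**Remark:** In these instances the chain is reversible, all agents have the same feature span, each $Q_t$ is strictly positive, and $Q_{t+1}-Q_t=O(\gamma_t)$. By Theorem 1, freezing the schedule at any time would restore convergence to $J^*$.

## 3 Average cost

The average cost scheme of Mathkar and Borkar is (1) with $\alpha=1$ and with $c$ replaced by $c-\mu_t$, where

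$$\mu_{t+1}=\mu_t+k\gamma_t\,(c(X_t,X_{t+1})-\mu_t),\qquad k>0.$$

Let $\mu^*=\eta^T\bar c$. Now $J^*$ denotes the solution of $J^*=\bar c-\mu^*\mathbf 1+PJ^*$ with $\eta^TJ^*=0$. As in their error analysis, we take the features to be centered, $\eta^T\Phi^i=0$, and let

$$\sigma:=\sup\{\|Pf\|:\ \|f\|=1,\ \eta^Tf=0\}$$

play the role of the discount factor. Stability now refers to the pair $(r_t,\mu_t)$. Divergence refers to $r_t$, with $\mu_0=0$.

**Theorem 4:** (a) A set of irreducible polling matrices gives a stable scheme for all chains with $\sigma<1$, all costs, all centered features and all schedules in the set if and only if its members have the same stationary distribution.

(b) If $\sigma^2\Lambda_n<2$, the scheme is stable under every schedule.

(c) There are diverging instances with $n$ agents and $\sigma=(1+o(1))\sqrt{2/\log n}$.

**Proof:** The proof of Lemma 1(a) applies to the affine recursion for $(r_t,\mu_t)$. Since $K_i\mathbf 1=0$, the o.d.e. separates into $\dot\mu=k(\mu^*-\mu)$ and (2) with $\alpha=1$. The stability proofs in Theorems 1 and 2 used only the bound $\|\alpha Pf\|\le\alpha\|f\|$. They applied it to functions that now have mean zero, so they go through with $\|Pf\|\le\sigma\|f\|$.

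The examples in Theorems 1 and 3 have centered features. Replace their transition matrices by $\alpha P+(1-\alpha)\mathbf 1\eta^T$. This preserves $\eta$ and makes the average cost o.d.e. for $V$ equal to the discounted one. The new chain has $\sigma<1$ in the first example and $\sigma=a$ in the second. With $c=0$ and $\mu_0=0$ we have $\mu_t\equiv0$, and the proof of Lemma 1(b) gives divergence. $\Box$

## 4 Discussion

1. *Error under an arbitrary schedule.* Suppose $\alpha^2\Lambda_n<2$. Divide (5) by $T^{1/p}$, apply Jensen's inequality, and let $T\to\infty$ and then $\epsilon\to0$. Since the iterates track the o.d.e., almost surely

   $$\limsup_{t\to\infty}\frac1{s_t}\sum_{l<t}\gamma_l\max_i\|\Phi^ir^i_l-J^*\|^2\le\frac{\max_i\|J^*-\Pi_iJ^*\|^2}{1-\alpha^2\Lambda_n/2}.$$

   This is a time-averaged counterpart of the fixed-network bound of Mathkar and Borkar, whose denominator is $1-\alpha^2$. The factor does not depend on the number or conditioning of the features. The same bound holds for average cost with $\sigma$ in place of $\alpha$.

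2. *Two agents and two states.* Let $\alpha=0.98$, and for the moment let $P$ swap the two states. The functions $f_1=\sqrt{2/5}\,(-1,2)$ and $f_2=\sqrt{2/5}\,(2,1)$ are orthonormal. Give agent 1 the features $f_1,\sqrt\kappa f_2$ and agent 2 the feature $f_2$. Write $V_1=xf_1+yf_2$ and $V_2=zf_2$. When both poll agent 1,

   $$\dot x=0.588y-1.784x,\qquad\dot y=\kappa(0.588x-0.216y),\qquad\dot z=0.588x+0.784y-z.$$

   When both poll agent 2,

   $$\dot x=0.588z-x,\qquad\dot y=\kappa(0.784z-y),\qquad\dot z=-0.216z.$$

   As $\kappa\to\infty$, the argument for (3) eliminates $y$. The pair $(x,z)$ then evolves by

   $$B_1=\begin{pmatrix}-11/60&0\\49/18&-1\end{pmatrix}\quad\text{and}\quad B_2=\begin{pmatrix}-1&0.588\\0&-0.216\end{pmatrix},$$

   respectively. Since $\det(B_1+B_2)<0$, the product $e^{\tau B_2}e^{\tau B_1}$ has an eigenvalue above $1$ for small $\tau>0$. This persists for large finite $\kappa$ and after adding a small holding probability to $P$. Hence $\alpha_2\le0.98$.

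3. *Remedies.* By Theorem 1, it suffices to keep the polling matrices doubly stochastic. It also suffices for each agent to orthonormalize its own features. Then $K_i=\Pi_i$, and for $c=0$ the quantity $\max_i\|V_i\|$ decays at rate at least $1-\alpha$ under every schedule.

4. *What remains open.* Theorem 3 identifies $\alpha_n$ only asymptotically, and we do not know its exact value for any $n\ge2$. Our diverging schedules change on the time scale of learning, and those of Theorem 3 use very ill-conditioned features. It would be interesting to determine the threshold when the degrees of the communication graph are bounded.
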